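# How Fast Can DIN Be Tuned? Tight Accuracy Bounds and the Role of Odd Cycles

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the decentralized inexact Newton algorithm (DIN) of Ghalkha et al., devices exchange search directions but never models. Whether the models converge to the optimum was left open. This paper determines how many rounds DIN needs, under the best choice of its positive penalty and nonnegative damping parameters, to bring the optimality gap below $\varepsilon$ and keep it there. We assume zero initialization and smooth, strongly convex, twice differentiable losses of arbitrary dimension. Constants depend on the network and the curvature bounds. With fixed parameters, DIN can converge to a wrong point, and the answer is $\Theta(\varepsilon^{-1/4}\log(1/\varepsilon))$ on every connected network. The main result concerns parameters that change arbitrarily between rounds, with damping proportional to the degree. If the condition number exceeds the ratio of the largest to the smallest degree, the answer is $\Theta(\varepsilon^{-1/4})$ on bipartite networks and $\Theta(\log(1/\varepsilon))$ on all others. The bipartite lower bound survives any post-processing of the run. Its restriction on the damping cannot be dropped.

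**INDEX TERMS** Decentralized optimization, second-order methods, lower bounds, parameter schedules, signless Laplacian.

## I. INTRODUCTION

A network of devices that minimizes a sum of private losses would like the speed of Newton's method without the cost of sending Hessians. DIN [1] pursues this goal by treating the Newton direction as the solution of a consensus problem. In each round it takes one Prox-PDA step [2] on that problem, and every device moves along its own estimate of the direction. The analysis in [1] concerns these directions and defers convergence of the models to future work.

Agreement on the current direction does not repair disagreement accumulated earlier. We show that with fixed parameters DIN is in fact a penalty method, so it has an error floor. The harder question is whether tuning can remove this defect. Once the parameters vary, DIN has no fixed penalized objective, its iterates can overshoot, and errors from different rounds can cancel.

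For degree-proportional damping, the answer depends on whether the network has an odd cycle. DIN carries its previous direction forward through the signless Laplacian. This matrix is invertible exactly when an odd cycle exists, and a schedule can then undo the disagreement caused by a step. On a bipartite network one component is lost, and we construct losses on which that component only grows.

### A. RELATED WORKS

#### 1) FIRST-ORDER METHODS

Decentralized gradient descent with a constant step minimizes a penalized objective and stops short of the optimum [3]. Jakovetić et al. [4] prove a polynomial lower bound for it under power-law steps. Accelerated penalty methods appear in [4], [5]. Oscillating schedules can change the rate of an otherwise unchanged algorithm [6], so a bound for constant or power-law parameters does not settle what tuning can achieve. Our bipartite bound allows every sequence of parameters, together with the momentum that it induces.

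For a frozen model, DIN's inner iteration is decentralized ADMM, whose linear rate is known [7]. França and Bento [8] show that cycle parity affects the optimal linear rate of a related ADMM scheme. For DIN, parity decides whether a linear rate is attainable at all.

#### 2) SECOND-ORDER METHODS

Network Newton [9] and DINAS [10] deliberately solve penalized problems. ESOM [11], Newton Tracking [12] and Network-GIANT, analyzed in [13], exchange models and converge linearly to the optimum. FedNew [14], the predecessor of DIN, maintains one model at a server. General lower bounds for smooth strongly convex problems [15] grow only as $\log(1/\varepsilon)$. To our knowledge, the complexity of optimally tuned DIN has not been determined before.

We borrow four ideas:

- Inertial dynamics with Hessian damping come from [16].
- Modifying a function near the queried points to make its Hessians uninformative is used in [17].
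- Averaging by annihilating eigenvalues is standard in finite-time consensus [18].
- Averaging local Newton steps taken along the global gradient is the GIANT update [19].

### B. CONTRIBUTIONS AND OUTLINE

Table 1 summarizes the results in the model of Section II.

- We answer the convergence question of [1] negatively and find the optimal dependence on $\varepsilon$ for fixed parameters.
- We prove a $K^{-4}$ lower bound on the gap after $K$ rounds, for all degree-proportional schedules on bipartite networks. The key step is a no-return lemma for momentum methods.
- We construct matching schedules, including logarithmic ones on every network with an odd cycle.

**TABLE 1.** Rounds needed for gap $\varepsilon$. The lower bounds in the second row assume $\kappa>\delta_{\max}/\delta_{\min}$.

| Parameters | Bipartite network | Network with an odd cycle |
|---|---|---|
| Fixed | $\Theta(\varepsilon^{-1/4}\log\frac1\varepsilon)$ | $\Theta(\varepsilon^{-1/4}\log\frac1\varepsilon)$ |
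| Scheduled, degree-proportional damping | $\Theta(\varepsilon^{-1/4})$ | $\Theta(\log\frac1\varepsilon)$ |
| Scheduled, free damping | $O(\log\frac1\varepsilon)$ | $O(\log\frac1\varepsilon)$ |

Section II states the problem and Section III describes the schedules. Section IV gives the theorems, Section V applies them, and Section VI concludes. The proofs are in Appendices A–E.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

A connected graph has $N\ge2$ devices. Device $i$ has neighbors $\mathcal N_i$ and degree $\delta_i$, and the mean degree is $\bar\delta$. Fix $0<\mu<L$ and let $\kappa=L/\mu$. An *instance* consists of $C^2$ functions on a Euclidean space of any dimension such that

$$\mu I\preceq\nabla^2f_i\preceq LI,\qquad \|\nabla f_i(0)\|\le1. \tag{1}$$

The objective is $f=\frac1N\sum_if_i$, with minimizer $x^\star$ and minimum $f^\star$.

We start from $x_i^0=d_i^{-1}=\lambda_i^{-1}=0$. Round $k$ of DIN, with penalty $\rho_k>0$ and damping $\alpha_i^k\ge0$, is

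$$\begin{aligned}
\big(\nabla^2f_i(x_i^k)+(2\rho_k\delta_i+\alpha_i^k)I\big)d_i^k&=\nabla f_i(x_i^k)-\lambda_i^{k-1}+\rho_k\Big(\delta_id_i^{k-1}+\sum_{j\in\mathcal N_i}d_j^{k-1}\Big),\\
\lambda_i^k&=\lambda_i^{k-1}+\rho_k\Big(\delta_id_i^k-\sum_{j\in\mathcal N_i}d_j^k\Big),\\
x_i^{k+1}&=x_i^k-d_i^k .
\end{aligned}\tag{2}$$

A *schedule* is a sequence of parameters. It may depend on the graph, $\mu$, $L$ and $\varepsilon$, but not on the instance. It is *fixed* if it does not depend on $k$, as in [1]. It is *degree-proportional* if $\alpha_i^k=2\delta_ia_k$. On a regular graph this means that all devices use the same damping.

Following [1], we evaluate the average model $\bar x^k=\frac1N\sum_ix_i^k$. For a class of schedules, the problem is

$$\text{(P)}\qquad T(\varepsilon)=\min\{K:\ \text{some schedule gives } f(\bar x^k)-f^\star\le\varepsilon\text{ for all }k\ge K\text{ and all instances}\}.$$

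We write $T_{\rm fix}$, $T_{\rm deg}$ and $T_{\rm free}$ for fixed, degree-proportional and unrestricted schedules. Asymptotics are for $\varepsilon\to0$. Constants $c,C>0$ depend only on the graph, $\mu$ and $L$.

Let $D$ be the degree matrix and $L_-,L_+$ the signed and signless Laplacians. Graph matrices act blockwise on stacked vectors. Define

$$P=(2D)^{-1}L_+,\qquad \pi_i=\frac{\delta_i}{N\bar\delta},\qquad \Pi=\mathbf 1\pi^T .$$

The matrix $P$ is the lazy random walk, and it is diagonalizable with spectrum in $[0,1]$. Its eigenvalue $1$ is simple and has projector $\Pi$. Zero is an eigenvalue exactly when the graph is bipartite.

Before a round, let $v$ be the previous direction and set

$$u_i=\frac{\nabla f_i(x_i)-\lambda_i}{2\delta_i},\qquad a_i=\frac{\alpha_i}{2\delta_i},\qquad \hat H_i=\frac{\nabla^2f_i(x_i)}{2\delta_i},\qquad \ell=\frac{L}{2\delta_{\min}}.$$

Then (2) becomes

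$$(\hat H+a+\rho)d=u+\rho Pv,\qquad x^+=x-d,\qquad v^+=d,\qquad u^+=u-\rho(I-P)d+\Delta, \tag{3}$$

where $\Delta_i=(\nabla f_i(x_i^+)-\nabla f_i(x_i))/(2\delta_i)$. We have $\|\hat H_i\|\le\ell$ and $\|\Delta_i\|\le\ell\|d_i\|$. Since $\sum_i\lambda_i=0$,

$$\Pi u=\mathbf 1\otimes g,\qquad g=\frac1{2N\bar\delta}\sum_i\nabla f_i(x_i). \tag{4}$$

## III. PROPOSED SCHEDULES

The schedules leave (2) unchanged. They combine the blocks of Table 2, where $\Lambda$ is large, $w=u/\Lambda$, and

$$F_s(P)=\frac{P(P-sI)}{1-s}.$$

**TABLE 2.** Building blocks.

| Block | Parameters $(\rho,a)$ | Effect as $\Lambda\to\infty$ |
|---|---|---|
| FILTER$(s)$, $0<s<1$ | $(1,\Lambda^4)$, then $(\Lambda^2,0)$, then $(\frac{s}{1-s}\Lambda^2,0)$ | $u\leftarrow F_s(P)u$, $v\leftarrow0$, $x$ unchanged |
| WRITE | $(\Lambda^2,\Lambda^3)$ | $w\leftarrow-P(I-P)v$, $x$ unchanged |
| MOVE$(b)$, $b>0$ | $(1,\Lambda/b)$ | $x\leftarrow x-bw$, $w$ unchanged |
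| COAST | $(\Lambda,0)$ | $d=w+Pv$, $w\leftarrow w-(I-P)d$ |

The block AVERAGE applies FILTER$(1/2)$ and then FILTER$(s)$ for each distinct eigenvalue $s\in(0,1)$ of $P$. It replaces $u$ by $\Pi u$.

The block UNDO, constructed in Appendix D, adds $(I-\Pi)v$ to $x$. It thus removes the disagreement caused by the last step. With degree-proportional damping, its construction requires an odd cycle.

**Algorithm 1** Parameter schedule for DIN

1. **Input:** $\Lambda$ and positive integers $n_0,\dots,n_{J-1}$.
2. Run AVERAGE.
3. **for** each cycle $j=0,\dots,J-1$ **do**
   - Run one round with $(\rho,a)=(n_j\ell,0)$, called the *kick*.
   - Either run UNDO (with $n_j=1$), or run $n_j-1$ rounds of COAST.
   - Run AVERAGE.
4. In every later round $k$, use $(\rho,a)=(1,2^k\Lambda)$.

These schedules use very large parameters and the exact spectrum. They establish what tuning can achieve in exact arithmetic and are not meant to replace the methods of [11]–[13] in practice.

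## IV. CONVERGENCE ANALYSIS

We first identify what DIN minimizes when its parameters are fixed. Let

$$\Phi(x)=\sum_if_i(x_i)+\frac\rho2x^TL_-x,\qquad M=\rho L_+,\qquad \Gamma=\operatorname{diag}(\alpha_i),$$

and let $x_\rho$ be the minimizer of $\Phi$.

*Lemma 1:* For a fixed schedule,

$$M(d^k-d^{k-1})+(\Gamma+E^k)d^k=\nabla\Phi(x^{k+1}), \tag{5}$$

where $\|E^k\|\le L$, and $E^k=0$ for quadratic losses. The energy $\mathcal E_k=\Phi(x^k)-\Phi(x_\rho)+\frac12\|d^{k-1}\|_M^2$ satisfies

$$\mathcal E_{k+1}\le\mathcal E_k-\tfrac\mu2\|d^k\|^2-\langle(\Gamma+E^k)d^k,d^k\rangle. \tag{6}$$

For quadratic losses, $x^k\to x_\rho$.

*Theorem 1:* On every connected network, $T_{\rm fix}(\varepsilon)=\Theta(\varepsilon^{-1/4}\log(1/\varepsilon))$. The lower bound holds already for scalar quadratics.

*Proof:* Both statements are proved in Appendix A. ∎

For varying parameters, the obstacle to a lower bound is cancellation. A trajectory might revisit a region and reverse the disagreement that it acquired there. The next lemma supplies a quadratic on which no momentum schedule returns to the neighborhood of its starting point.

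*Lemma 2:* Let $0<\eta\le1/4$ and $\tau=\eta^2/1600$. Let $\|\cdot\|_{\mathcal I}$ be the $L^2$ norm for the uniform probability measure on $\mathcal I=[1-\eta,1+\eta]$. For arbitrary $\gamma_k>0$ and $0<\theta_k<1$, define polynomials in $h$ by

$$p_{-1}=p_0=1,\qquad p_{k+1}=p_k-\gamma_khp_k+\theta_k(p_k-p_{k-1}). \tag{7}$$

Put $t_k=\|1+\tau-p_k\|_{\mathcal I}$, $\sigma_{-1}=0$ and $\sigma_k=\theta_k\sigma_{k-1}+\gamma_k$. If $t_k<3\tau$, then

$$\tau=t_0<t_1<\dots<t_{k+1},\qquad \sigma_k/6\le t_{k+1}-t_k\le2\sigma_k. \tag{8}$$

In particular, once $t_k\ge3\tau$, this remains true forever.

*Proof:* See Appendix B. ∎

*Theorem 2:* Suppose that $\kappa>\delta_{\max}/\delta_{\min}$. Fix $K\ge1$ and any degree-proportional schedule.

(a) Let the network be bipartite. Let $\hat x$ be any function of the iterates $x^0,\dots,x^K$ and of the local gradients and Hessians at them. Then some instance of dimension $K+2$ has
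$$f(\hat x)-f^\star\ge cK^{-4}.$$

(b) On any connected network, some instance has $f(\bar x^K)-f^\star\ge ce^{-CK}$.

*Proof:* See Appendix C. ∎

For the upper bounds, call a state *clean* if $u=\mathbf 1\otimes g+O(1/\Lambda)$ and $v=O(1/\Lambda)$. Terms $O(1/\Lambda)$ are uniform over instances. Their constants may depend on the $n_j$, on $J$ and on a bound for $\|g\|$.

*Lemma 3:* A cycle of Algorithm 1 with $n_j=n$ takes a clean state to a clean state, and

$$x^+=x-\mathbf 1\otimes Bg+\xi+O(1/\Lambda),\qquad \tfrac1{4\ell}I\preceq B\preceq\tfrac1\ell I,\qquad \Pi\xi=0. \tag{9}$$

With COAST, $\|\xi\|\le C\|g\|/n^2$. With UNDO, $\xi=0$ and the cycle has at most $10N$ rounds. An UNDO cycle exists with degree-proportional damping if the network has an odd cycle. On a bipartite network, one exists if the two sides may use different values of $a$.

*Proof:* See Appendix D. ∎

*Theorem 3:* On every connected network, $T_{\rm deg}(\varepsilon)=O(\varepsilon^{-1/4})$ and $T_{\rm free}(\varepsilon)=O(\log(1/\varepsilon))$. If the network has an odd cycle, then $T_{\rm deg}(\varepsilon)=O(\log(1/\varepsilon))$.

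*Proof:* See Appendix E. ∎

Theorems 1–3 together give Table 1.

## V. ANALYTICAL EVALUATION

### A. A TWO-DEVICE EXAMPLE

Let $f_1(x)=x^2/2+x$ and $f_2(x)=x^2-x$, so that $x^\star=0$. By Lemma 1, every fixed schedule gives

$$(x_1^k,x_2^k)\to\frac{(-2,\,1)}{2+3\rho}.$$

Neither device reaches the optimum, and neither does their average. The local gradients sum to zero at the limit, so both the computed direction and the target direction of [1] tend to zero. Convergence of directions therefore does not imply optimality of models.

### B. IMPACT OF THE GRAPH STRUCTURE

The experiments in [1] associate faster convergence with higher density. For optimal schedules, density does not determine the dependence on $\varepsilon$. A complete bipartite graph with equal sides and an odd ring are both regular, so Theorem 2 applies to them for every $\kappa>1$. With a common damping schedule, the dense graph needs $\Theta(\varepsilon^{-1/4})$ rounds, while the ring needs $\Theta(\log(1/\varepsilon))$.

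For $\kappa>2$, a line also has $T_{\rm deg}=\Theta(\varepsilon^{-1/4})$. Adding one edge that closes a triangle reduces this to $O(\log(1/\varepsilon))$.

## VI. CONCLUSION

With fixed parameters, DIN is an inertial penalty method. When $\kappa>\delta_{\max}/\delta_{\min}$, degree-proportional scheduling saves exactly a logarithmic factor on bipartite networks and gives logarithmic round complexity on all others. Our matching bounds concern the dependence on $\varepsilon$, and we have not determined the optimal dependence on the graph or on $\kappa$. The losses in Theorem 2 have growing dimension and no uniform Lipschitz bound on their Hessians, which [1] does not assume either. Whether the bipartite bound persists for quadratic losses remains open.

## APPENDICES

### A. PROOF OF LEMMA 1 AND THEOREM 1

**Lemma 1.** Summing the dual updates gives $\lambda^{k-1}=-\rho L_-x^k$. With $H^k$ the block Hessian at $x^k$, (2) becomes

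$$(H^k+\Gamma+2\rho D)d^k=\nabla\Phi(x^k)+Md^{k-1}.$$

Let $\tilde H^k$ be the mean block Hessian on the segment from $x^{k+1}$ to $x^k$. Then $\nabla\Phi(x^k)=\nabla\Phi(x^{k+1})+(\tilde H^k+\rho L_-)d^k$. Since $2D-L_-=L_+$, we obtain (5) with $E^k=H^k-\tilde H^k$.

Taking the inner product of (5) with $d^k$ and using strong convexity gives (6). For quadratics, (6) implies $d^k\to0$, and then (5) implies $\nabla\Phi(x^k)\to0$.

**Upper bound.** Take $\rho$ large and $\alpha_i=\alpha=\sqrt\rho$. Put $e^k=x^k-x_\rho$ and

$$\mathcal C_k=\tfrac\alpha2\|e^k\|^2-\langle Md^{k-1},e^k\rangle+\tfrac12\|d^{k-1}\|_M^2.$$

Take the inner product of (5) with $e^{k+1}=e^k-d^k$. Use strong convexity together with

$$\langle E^kd^k,e^{k+1}\rangle\le\tfrac\mu2\|e^{k+1}\|^2+\tfrac{L^2}{2\mu}\|d^k\|^2,\qquad 2\langle Md^{k-1},d^k\rangle\le\|d^{k-1}\|_M^2+\|d^k\|_M^2.$$

This gives

$$\mathcal C_{k+1}-\mathcal C_k\le-\big(\Phi(x^{k+1})-\Phi(x_\rho)\big)+\|d^k\|_M^2+\tfrac{L^2}{2\mu}\|d^k\|^2. \tag{10}$$

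We have $\|M\|\le2\rho\delta_{\max}$ and $\|e^k\|^2\le2\mathcal E_k/\mu$. Thus, for $b=c/\sqrt\rho$ with $c$ small, $|b\,\mathcal C_k|\le\mathcal E_k/2$. By (6) and (10), the quantity $V_k=\mathcal E_k+b\,\mathcal C_k$ satisfies

$$V_{k+1}-V_k\le-b\big(\Phi(x^{k+1})-\Phi(x_\rho)\big)-\tfrac\alpha2\|d^k\|^2\le-b\,\mathcal E_{k+1}\le-\tfrac23bV_{k+1}.$$

Since $\mathcal E_0\le N/(2\mu)$, we get $\|e^k\|\le C\exp(-ck/\sqrt\rho)$ and $\|x_\rho\|\le C$.

The equation $\nabla\Phi(x_\rho)=0$ now gives $\|L_-x_\rho\|\le C/\rho$ and $\sum_i\nabla f_i(x_{\rho,i})=0$. The components of $x_\rho$ therefore differ by at most $C/\rho$, and by strong convexity they lie within $C/\rho$ of $x^\star$. Choosing $\rho=C\varepsilon^{-1/2}$ proves the upper bound.

**Lower bound.** Suppose that a fixed schedule meets the requirement in (P) from round $K$ on.

First take $f_i=h_ix^2/2+g_ix$. Here the $h_i\in[\mu,L]$ are not all equal, $\bar h$ is their mean, and $g_i=(h_i-\bar h)/L$. Then $x^\star=0$. With $H=\operatorname{diag}(h_i)$, the limit is $x_\rho=-(H+\rho L_-)^{-1}g$, and it satisfies $\mathbf 1^THx_\rho=0$. Hence

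$$\bar h\,\mathbf 1^Tx_\rho=L\,g^T(H+\rho L_-)^{-1}g\ge\frac c{1+\rho}.$$

For small $\varepsilon$ this forces $\rho\ge c\varepsilon^{-1/2}$.

Next take $f_i=\mu x^2/2+x$ for all $i$. Then $x_\rho=x^\star\mathbf 1$ and $e_i^0=1/\mu$. Put $z^k=\pi^Te^k$, $z^{-1}=z^0$ and $\zeta=\varepsilon^{1/4}$. By (6), $\rho(e^k)^TL_-e^k\le C$. Therefore $e_i^k=z^k+O(\zeta)$ for all $k$, and $z^k=O(\zeta)$ for $k\ge K$.

Let $m=2\rho\bar\delta$, let $\bar\alpha$ be the mean damping, and define

$$y^k=m(z^k-z^{k-1})+\frac1N\sum_i\alpha_ie_i^k=m(z^k-z^{k-1})+\bar\alpha\big(z^k+O(\zeta)\big).$$

Averaging (5) over the devices gives $y^{k+1}-y^k=-\mu z^{k+1}+O(\zeta)$.

Let $\nu$ be a root of least modulus of $m\nu^2+\bar\alpha\nu+\mu=0$, and put $\omega=\sqrt{\mu/m}$. Then $\operatorname{Re}\nu\le0$, $|\nu|\le\omega$ and $\bar\alpha|\nu|\le2\mu$. The sequence $q^k=\nu y^k+m\nu^2z^k$ satisfies

$$q^0=-1,\qquad (1-\nu)q^{k+1}=q^k+O(\omega\zeta).$$

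As $|1-\nu|\ge1$, it follows that $q^k=-(1-\nu)^{-k}+O(k\omega\zeta)$.

Average this identity over $K<k\le K+n$, where $n=\lfloor1/(4\omega)\rfloor$. In that range $q^k=m\nu(z^k-z^{k-1})+O(\zeta)$, so its average is $O(\zeta)$ by telescoping. Also, $|(1-\nu)^{-j}-1|\le j\omega\le1/4$ for $j\le n$. We conclude that

$$\tfrac34\exp(-K\omega)\le C\zeta(1+K\omega).$$

Thus $K\ge c\,\omega^{-1}\log(1/\varepsilon)\ge c\,\varepsilon^{-1/4}\log(1/\varepsilon)$. ∎

### B. PROOF OF LEMMA 2

We use a classical fact [20, Ch. I]. Monic polynomials satisfying $q_{k+1}=(h-b_k)q_k-c_kq_{k-1}$, with $q_{-1}=0$, $q_0=1$, real $b_k$ and positive $c_k$, have real, simple, interlacing zeros. The monic multiples of the $p_k$ satisfy such a recurrence.

For $h\le0$, induction in (7) gives $p_{k+1}(h)\ge p_k(h)\ge1$. So all zeros are positive, and the smallest zero decreases with $k$.

**A small zero keeps the iterate away from the start.** Suppose that $p=p_k$ has a zero in $(0,1+\eta]$, and let $Z$ be its zero set. For $h\in\mathcal I'=[1-\eta/2,1+\eta/2]$, put $r(h)=\frac\eta4\operatorname{dist}(h,Z)$. Then $h\pm r(h)\in\mathcal I$. For $h\notin Z$,

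$$\frac{p(h-r)\,p(h+r)}{p(h)^2}=\prod_{z\in Z}\Big(1-\frac{r^2}{(h-z)^2}\Big)\le1-\frac{\eta^2}{16}.$$

Indeed, all factors lie in $(0,1]$, and the nearest zero contributes $1-\eta^2/16$.

Let $b=\eta^2/100$ and $\mathcal B=\{h\in\mathcal I:|p(h)-1|>b\}$. If none of $h$, $h-r$, $h+r$ were in $\mathcal B$, the ratio would be at least $1-4b>1-\eta^2/16$. So one of them lies in $\mathcal B$. This also holds for $h\in Z$.

The maps $h\mapsto h\pm r(h)$ are increasing with slope at least $1/2$. Hence $\eta=|\mathcal I'|\le5|\mathcal B|$, and $\mathcal B$ has probability at least $1/10$. It follows that $\|1-p\|_{\mathcal I}\ge b/4=4\tau$, and so $t_k\ge3\tau$.

**The initial motion is monotone.** If $t_k<3\tau$, then $p_k$ has no zero in $(0,1+\eta]$. By interlacing, neither does any earlier $p_j$, so all of them are positive on $\mathcal I$. Unrolling (7),

$$p_k-p_{k+1}=\sum_{j\le k}\Big(\gamma_j\prod_{j<i\le k}\theta_i\Big)hp_j, \tag{11}$$

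and the coefficients sum to $\sigma_k$. The same identity at earlier indices shows that $1=p_0>p_1>\dots>p_{k+1}$ on $\mathcal I$. This proves that the $t_j$ increase.

Since $hp_j\le2$, (11) gives $t_{k+1}-t_k\le2\sigma_k$. Writing $\mathbb E$ for the mean on $\mathcal I$, we have $\mathbb Ep_j\ge1+\tau-t_j\ge1-2\tau$, so $\mathbb E[hp_j]\ge1/2$. Convexity of the norm then yields

$$t_{k+1}-t_k\ge\frac{\mathbb E[(p_k-p_{k+1})(1+\tau-p_k)]}{t_k}\ge\frac{\tau}{t_k}\,\mathbb E[p_k-p_{k+1}]\ge\frac{\sigma_k}6.\qquad ∎$$

### C. PROOF OF THEOREM 2

We first prescribe a trajectory and then construct losses on which DIN follows it.

**Step 1: normalization.** Let $\mathcal V_+$ and $\mathcal V_-$ be the sides of the graph. They have equal total degree. Since $\kappa>\delta_{\max}/\delta_{\min}$, there are $c_0>0$ and $0<\eta\le1/4$ with $2c_0\delta_i[1-2\eta,1+2\eta]\subset[\mu,L]$ for all $i$.

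We will construct $G_+(z,y)$ on $\mathbb R^{K+1}\times\mathbb R$, with Hessian spectrum in $[1-2\eta,1+2\eta]$ and $\|\nabla G_+(0)\|\le3$. Set $G_-(z,y)=G_+(z,-y)$ and

$$f_i(x)=2c_0\delta_i\,c_1^2\,G_\pm(x/c_1),\qquad i\in\mathcal V_\pm.$$

For a small constant $c_1$, these losses satisfy (1). The factor $c_1$ only rescales the trajectory, and $c_0$ only rescales the parameters. We may therefore compute with $c_0=c_1=1$.

**Step 2: the common coordinates.** Put $\gamma_k=1/(1+a_k+\rho_k)$ and $\theta_k=\rho_k\gamma_k$, and use the notation of Lemma 2. Let $h_j$ and $\omega_j>0$ be the $K+1$ Gauss quadrature nodes and weights for the uniform probability measure on $\mathcal I$. The rule is exact up to degree $2K+1$. Define

$$z_j^\star=-\sqrt{\omega_j},\qquad z_j^k=z_j^\star+\sqrt{\omega_j}\,p_k(h_j),\qquad t(z)=\|z+\tau z^\star\|.$$

Then $z^0=0$ and $t(z^\star)=1+\tau$. For $k\le K$, we have $t(z^k)=t_k$ and $\|z^k-z^\star\|=\|p_k\|_{\mathcal I}$.

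**Step 3: the disagreement coordinate.** Fix a smooth $\varphi$ with $0\le\varphi'\le1$ that vanishes on $[0,\tau/2]$, has slope $1$ on $[\tau,2\tau]$, and is constant on $[3\tau,\infty)$. Then $0\le\varphi\le1$. By Lemma 2,

$$\Delta\varphi_k:=\varphi(t_{k+1})-\varphi(t_k)\ge0\quad\text{for every }k,$$

and $\Delta\varphi_k=0$ when $t_k\ge3\tau$.

For a small constant $\beta\in(0,1)$, set $y_0=0$, $r_0=\beta\varphi(\tau)$, and

$$y_{k+1}-y_k=\gamma_k(r_k+\beta\Delta\varphi_k),\qquad r_{k+1}=a_k(y_{k+1}-y_k). \tag{12}$$

Because $(1+a_k)\gamma_k\le1$, induction gives $r_k\ge0$ and $y_k+r_k\le\beta\varphi(t_k)$. Consequently,

$$0\le y_k\le\beta,\qquad \beta\gamma_k\Delta\varphi_k\le y_{k+1}-y_k\le\beta\gamma_k. \tag{13}$$

**Step 4: the trajectory avoids a ball around $(z^\star,0)$.** Let $k\le K$. If $t_k<2\tau$, then $\|z^k-z^\star\|\ge1/2$.

Suppose instead that $t_k\ge2\tau$. Put $\sigma_*=\tau/(4K)$, and let $j$ be the first index with $\sigma_j\ge\sigma_*$, or infinity if there is none. By (8), $t_i\le\tau+2i\sigma_*\le3\tau/2$ for $i\le\min(j,K)$. Hence $j<k$.

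Write $\hat\sigma_i=\min(\sigma_i,\sigma_*)$. For $i\le j$,

$$\Delta\varphi_i\ge\min(t_{i+1}-t_i,\tau/2)\ge\hat\sigma_i/6,\qquad \gamma_i\ge\sigma_i-\sigma_{i-1}\ge\hat\sigma_i-\hat\sigma_{i-1}.$$

So (13) gives

$$y_k\ge\frac\beta6\sum_{i\le j}\hat\sigma_i(\hat\sigma_i-\hat\sigma_{i-1})\ge\frac{\beta\sigma_*^2}{12}=:2R. \tag{14}$$

Thus all points $(z^k,\pm y_k)$ with $k\le K$ are at distance at least $2R=cK^{-2}$ from $(z^\star,0)$.

**Step 5: the gradients.** The indices with $t_k<3\tau$ form an initial segment. On it, (8) and (13) give $0\le y_{k+1}-y_k\le6\beta(t_{k+1}-t_k)$. Hence there is a $C^1$ function $Y$ with $0\le Y\le\beta$ and $|Y'|\le12\beta$ such that $Y(t_k)=y_k$ for these $k\le K$.

Let $S$ be a fixed smooth function of compact support with $S(y)=y$ on $[-1,1]$. Define

$$G_+(z,y)=\frac12\sum_jh_j(z_j-z_j^\star)^2+\frac{y^2}2-\beta\varphi(t(z))S(y)+\beta\int_0^{t(z)}\varphi'(s)Y(s)\,ds.$$

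The last two terms vanish for $t\le\tau/2$, and $\|\nabla^2t\|\le2/\tau$ elsewhere. Their Hessian therefore has norm at most $C\beta$, uniformly in $K$ and the schedule. Choose $\beta$ so that $\max(C,1)\beta\le\eta/3$.

At every iterate, $\varphi'(t_k)(Y(t_k)-y_k)=0$. Therefore

$$\nabla G_+(z^k,y_k)=\Big(\big(h_j(z_j^k-z_j^\star)\big)_j,\ \ y_k-\beta\varphi(t_k)\Big). \tag{15}$$

**Step 6: the Hessians.** For $k<K$, let $d^k=(z^k-z^{k+1},\,y_k-y_{k+1})$. Since $\Delta\varphi_k\le\|d^k\|$, there is a symmetric matrix $B_k$ with

$$\|B_k-I\|\le\beta,\qquad B_kd^k=d^k+(0,\beta\Delta\varphi_k). \tag{16}$$

Take $B_k=I$ if $\Delta\varphi_k=0$, and otherwise let $B_k-I$ be a scaled reflection. Iterates can coincide only when $t_k\ge3\tau$, where $B_k=I$, so these prescriptions are consistent.

At each distinct point $x'=(z^k,y_k)$ with $k<K$, add to $G_+$ the function

$$\tfrac12\chi(\|x-x'\|)\,(x-x')^T\big(B_k-\nabla^2G_+(x')\big)(x-x').$$

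Here $\chi(s)=\chi_0(\vartheta\log(s/s_0))$, and $\chi_0$ decreases smoothly from $1$ on $(-\infty,-1]$ to $0$ on $[0,\infty)$. This preserves the gradient at $x'$ and sets the Hessian there to $B_k$.

Since $|s\chi'|+|s^2\chi''|=O(\vartheta)$, the new Hessian near $x'$ equals $(1-\chi)\nabla^2G_+(x')+\chi B_k$ up to an error that vanishes as $\vartheta,s_0\to0$. Choose these so that the error is at most $\eta/3$, and so that the supports are disjoint, contain no other iterate, and have radius below $R$.

**Step 7: DIN follows the trajectory.** We show by induction that devices in $\mathcal V_\pm$ are at $(z^k,\pm y_k)$, that the $z$-components of their dual variables vanish, and that their residuals $u$ have $y$-component $\mp r_k$. This holds at $k=0$ by (15).

The matrix $P$ fixes vectors that are equal on both sides and annihilates vectors that are opposite on the two sides. By (15) and (16), the $z$-part of the linear system in (3) is therefore (7). Its $y$-part is the first equation of (12). The system is positive definite, so the prescribed step is its unique solution.

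The dual update leaves the $z$-components at zero. On $\mathcal V_+$, the new $y$-residual is

$$-r_k+(1+\rho_k)(y_{k+1}-y_k)-\beta\Delta\varphi_k=-a_k(y_{k+1}-y_k)=-r_{k+1}.$$

The other side is the mirror image, which completes the induction.

**Step 8: hiding the minimizer.** The objective is a constant multiple of $G_++G_-$, whose minimizer is $x^\circ=(z^\star,0)$. Let $\psi$ be the first coordinate times a fixed smooth radial cutoff, equal to $1$ on the ball of radius $1/2$ and supported in the unit ball. Add $\epsilon R^2\psi((x-x^\circ)/R)$ to both $G_+$ and $G_-$, where $\epsilon=\pm c_2$.

For a small constant $c_2$, this changes the Hessians by at most $\eta/3$. By Step 4, the two choices of sign produce identical runs and hence the same $\hat x$.

By strong convexity, both new minimizers lie within $R/2$ of $x^\circ$. The gradient of the unperturbed $G_++G_-$ differs by $4c_2R$ in norm between them, so they are at least $cR$ apart. One of them is at distance at least $cR/2$ from $\hat x$. Its instance has gap at least $cR^2=cK^{-4}$, which proves (a).

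For (b), take $\beta=0$ and omit Steps 4 and 8. Then $G_+=G_-$, so no bipartition is needed. Choose the supports in Step 6 to miss $x^\circ$. The gap is at least $c\|p_K\|_{\mathcal I}^2$. Expansion in the orthonormal Legendre polynomials of $\mathcal I$, whose values at $0$ grow at most exponentially, gives $1=p_K(0)\le C^K\|p_K\|_{\mathcal I}$. ∎

### D. PROOF OF LEMMA 3

**The blocks.** Let $u=O(\Lambda)$ and $v=O(1)$. We apply (3) to each block.

*FILTER.* Its first round has $d=O(\Lambda^{-3})$. Its second has $\rho d=u+O(1/\Lambda)$ and leaves the residual $Pu+O(1/\Lambda)$. Its third has

$$\rho d=Pu+\tfrac s{1-s}Pu+O(1/\Lambda).$$

The final residual is $Pu-\frac1{1-s}(I-P)Pu=F_s(P)u$, up to $O(1/\Lambda)$. All three directions are $O(1/\Lambda)$. Since $F_s(1)=1$ and $F_s(s)=F_s(0)=0$, AVERAGE produces a clean state and moves $x$ by $O(1/\Lambda)$.

*WRITE.* This block is used only when $u=O(1)$. It has $d=Pv/\Lambda+O(\Lambda^{-2})$, so $w^+=-(I-P)Pv+O(1/\Lambda)$.

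*MOVE.* Here $d=bw+O(1/\Lambda)$ and $u^+=u+O(1)$.

*COAST.* Dividing the equations for $d$ and $u^+$ by $\Lambda$ gives the effect in Table 2, up to $O(1/\Lambda)$.

From now on we omit errors of order $1/\Lambda$.

**The kick.** From a clean state, the kick has direction $d_i=(\hat H_i+n\ell I)^{-1}g$ and leaves $u,v=O(1)$. Thus

$$n\Pi d=\mathbf 1\otimes Bg,\qquad B=\sum_i\pi_i\,n(\hat H_i+n\ell I)^{-1},\qquad \tfrac1{2\ell}I\preceq B\preceq\tfrac1\ell I.$$

Also $\|d_i-g/(n\ell)\|\le\|g\|/(n^2\ell)$, so $\|(I-\Pi)d\|\le C\|g\|/n^2$.

**Coasting.** The sum $X_k$ of the first $k$ coasting directions satisfies

$$X_{k+1}=2PX_k-PX_{k-1},\qquad X_0=0,\qquad X_{-1}=-d.$$

For the eigenvalue $1$, this gives $\Pi X_k=k\Pi d$. For an eigenvalue $s<1$, both characteristic roots have modulus $\sqrt s<1$. Hence $\|(I-\Pi)X_k\|\le C\|(I-\Pi)d\|$ for all $k$. The total displacement is $-d-X_{n-1}$, which gives (9).

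**UNDO with an odd cycle.** The distinct eigenvalues other than $1$ are $0<s_1<\dots<s_m<1$. Fix $s_*\in(s_m,1)$, so that $F_{s_*}(s_l)<0$ for every $l$.

Begin with WRITE. From then on, $w=W(P)d$ and the displacement since the kick is $U(P)d$, for polynomials $W$ and $U$ that do not depend on the instance. Initially $W(s)=-s(1-s)$ and $U=0$. The odd cycle is used here: it ensures that $W(s_l)\ne0$ for every $l$.

For $l=1,\dots,m$, do the following.

1. If $(U(s_l)-1)/W(s_l)<0$, apply FILTER$(s_*)$, which reverses this sign.
2. Apply MOVE$(b)$ with the current value $b=(U(s_l)-1)/W(s_l)$, unless $b=0$. This replaces $U$ by $U-bW$, so now $U(s_l)=1$.
3. Apply FILTER$(s_l)$. Now $W(s_l)=0$, and $W(s_j)\ne0$ for $j>l$.

Later moves do not change $U(s_l)$, and $W(1)=U(1)=0$ throughout. At the end $U(P)=I-\Pi$, so the cycle has total displacement $-\Pi d$. This is (9) with $n=1$ and $\xi=0$. Including AVERAGE, it takes at most $10m+5\le10N$ rounds.

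**UNDO on a bipartite network.** Give $\mathcal V_-$ the damping $a=\Lambda$ during the kick and $a=\Lambda^4$ during WRITE. The kick direction $d$ is then supported on $\mathcal V_+$. The sum defining $B$ runs over $\mathcal V_+$, which has $\pi$-mass $1/2$, so $B\succeq I/(4\ell)$.

On $\mathcal V_+$ we have $Pd=d/2$. WRITE therefore produces $W(s)=-(1-s)/2$, which is nonzero at $s=0$. Apply MOVE$(2)$ to obtain $U(0)=1$, and then FILTER$(s_*)$ to obtain $W(0)=0$, where $s_*<1$ is positive and exceeds all eigenvalues other than $1$.

Treat the $m\le N-2$ eigenvalues in $(0,1)$ as above. The cycle takes at most $10m+9\le10N$ rounds. ∎

### E. PROOF OF THEOREM 3

The first AVERAGE makes the state clean. We fix the cycles first and choose $\Lambda$ last. Over finitely many cycles, Lemma 3 keeps $g$ bounded uniformly over instances and large $\Lambda$. So all omitted errors are at most a number $\delta$ that tends to zero as $\Lambda\to\infty$.

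Let $\hat f=f/(2\bar\delta)$. It is $\ell$-smooth and $\mu/(2\bar\delta)$-strongly convex. For $B$ as in (9), a step $z\mapsto z-B\nabla\hat f(z)$ decreases $\hat f$ by at least $\|\nabla\hat f(z)\|^2/(8\ell)$. It therefore contracts the Lipschitz function $e(z)=(\hat f(z)-\min\hat f)^{1/2}$ by the factor

$$q=\Big(1-\frac{\delta_{\min}}{4\kappa\bar\delta}\Big)^{1/2}<1.$$

At the start of cycle $j$, put $z_j=\sum_i\pi_ix_i$, $e_j=e(z_j)$ and $D_j=\|(I-\Pi)x\|$. By (4), $\|g-\nabla\hat f(z_j)\|\le CD_j$. Lemma 3 gives $e_0\le C$, $D_0\le\delta$, and

$$e_{j+1}\le qe_j+CD_j+\delta,\qquad D_{j+1}\le D_j+C\omega_j(e_j+D_j)+\delta,$$

where $\omega_j=0$ for UNDO and $\omega_j=n_j^{-2}$ for COAST. With $D_*=\max_{j\le J}D_j$, it follows that

$$e_j\le C(q^j+D_*+\delta),\qquad D_*\le C\sum_{j<J}\omega_jq^j+C(D_*+\delta)\sum_{j<J}\omega_j+(J+1)\delta. \tag{17}$$

The final gap at the average model is at most $C(e_J+D_*)^2$.

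*With UNDO,* $D_*\le(J+1)\delta$. Taking $J=O(\log(1/\varepsilon))$ and $\Lambda$ large gives gap at most $\varepsilon/2$ in $O(\log(1/\varepsilon))$ rounds. By Lemma 3, this is possible with free damping on every network, and with degree-proportional damping when there is an odd cycle.

*With COAST,* take a large $n$, let $J$ be the least integer with $q^J\le n^{-2}$, and set $n_j=\lceil nq^{j/4}\rceil$. Geometric summation gives

$$\sum_{j<J}\omega_j=O(1/n),\qquad \sum_{j<J}\omega_jq^j=O(n^{-2}),\qquad \sum_{j<J}n_j=O(n).$$

For large $\Lambda$, (17) gives $e_J+D_*=O(n^{-2})$. The AVERAGE blocks add $O(\log n)$ rounds. Thus $n=C\varepsilon^{-1/4}$ gives gap at most $\varepsilon/2$ in $O(\varepsilon^{-1/4})$ rounds.

Finally, in the rounds following the cycles, (3) gives $\|d^k\|\le C2^{-k}(\|u\|+\|v\|)/\Lambda$, and $u$ changes by $O(\|d^k\|)$. The total remaining displacement is $O(1/\Lambda)$. For large $\Lambda$, the gap stays below $\varepsilon$. ∎
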